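\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{\LARGE \bf Nesterov Momentum with Finite-Time Quantized Averaging over Directed Networks: A Short Convergence Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nodes that solve an optimization problem over links of limited bandwidth must round what they transmit, and momentum carries each rounding error into later iterations.
Wu, Du, Doostmohammadian, Johansson, and Rikos showed that their algorithm QANM nevertheless attains the accelerated rate $1-\kappa^{-1/2}$, where $\kappa$ is the condition number, up to a residual that is quadratic in the quantization level.
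Their proof constructs a shifted estimating sequence.
In this paper, we prove the same theorem, with the same constants, by evaluating one quadratic upper model of the objective at two points.
Two uses of convexity give the rate, and one triangle inequality accounts for the quantization error.
Finally, an example shows that the residual is optimal up to an absolute constant.
\end{abstract}

\section{Introduction}

Distributed optimization over a bandwidth-limited network calls for methods that need few iterations and tolerate quantized messages.
The Quantized Averaged Nesterov Momentum (QANM) algorithm of Wu \emph{et al.}~\cite{wu} addresses both needs by following each local Nesterov step \cite{nesterov} with the finite-time quantized averaging of \cite{rikos}.
For smooth and strongly convex costs on any strongly connected digraph, \cite[Theorem~1]{wu} bounds the objective gap by a term that decays as $(1-\kappa^{-1/2})^k$ plus an explicit residual.
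Since the nodes agree after every averaging phase, the difficulty lies in analyzing Nesterov's method under a persistent additive error.
Two lines of work bear on this task.

The first line treats errors directly.
The proof in \cite{wu} modifies the estimating sequence of \cite{nesterov} by shifting its argument at every iteration, and then tracks its minimizers and minimum values.
Earlier, Schmidt, Le Roux, and Bach \cite[Proposition~4]{schmidt} obtained the same rate for the same perturbed recursion.
However, their residual is larger by a factor of order $\kappa$.
Accelerated methods with progressively refined quantizers are studied in \cite{pu,deed}, and related results on noisy gradients appear in \cite{aybat,vasin}.

The second line replaces estimating sequences by an explicit Lyapunov function \cite{chambolle,beck,wilson,daspremont,liu,briceno}.
The note of Liu \cite{liu} is a particularly concise example.
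However, these proofs of the rate $1-\kappa^{-1/2}$ concern exact steps, so a perturbation argument must be added before they apply to QANM.
This leads us to ask whether one short computation can deliver both the rate and the residual.

\textbf{Main Contributions.}
We give such a computation.
\\ \textbullet \ We prove a one-step inequality for Nesterov's method with an arbitrary additive error, using only convexity, the descent lemma, and the triangle inequality (see Lemma~\ref{lem:step}).
\\ \textbullet \ We deduce \cite[Theorem~1]{wu} with its original hypotheses and constants (see Theorem~\ref{thm:main}).
No lemma of \cite{wu} is used, and the agreement and accuracy of the averaging step are also proved (see Proposition~\ref{prop:agree}).

Several ingredients are not ours.
The Lyapunov function is the standard one from the second line of work.
Testing the quadratic model at a convex combination of the iterate and the optimizer is a device from \cite{tseng,chambolle,beck}, and our bound \eqref{eq:Qw} condenses the computation made for exact steps in the last two.
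A recursion on square roots is also the final step in \cite{wu}.
What we add is the observation that the model value at the test point is the squared length of a vector which the error merely translates.
This removes the need for a separate error analysis.

\section{Notation and Background}

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm.
Following \cite{wu}, the subscript in $x_i^{[k]}\in\mathbb{R}^p$ indicates the node and the superscript indicates the iteration.

\subsection{Graph-Theoretic Notions}

Nodes $v_1,\dots,v_n$, with $n\ge2$, send messages along the edges of a digraph $\mathcal{G}$.
We call $\mathcal{G}$ strongly connected if each node can reach every other node along a directed path.
Its diameter is the largest directed distance between two nodes.

\subsection{Quantizers}

Given a rational level $\Delta>0$, the quantizer replaces each coordinate $t$ of a vector by $\Delta\lfloor t/\Delta\rfloor$.
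Thus it lowers each coordinate by an amount in $[0,\Delta)$.

\section{Problem Formulation}

Node $v_i$ holds a private cost $f_i:\mathbb{R}^p\to\mathbb{R}$.
Using only quantized messages, the nodes seek a common approximation of the minimizer $x^*$ of $f:=\frac1n\sum_{i=1}^n f_i$.

\subsection*{Operational Assumptions}

The hypotheses are those of \cite{wu}.

\begin{assumption}\label{ass:1}
The digraph $\mathcal{G}$ is strongly connected.
The nodes share the level $\Delta$ and an integer $D$ that is at least the diameter.
\end{assumption}

\begin{assumption}\label{ass:2}
Each $f_i$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient, where $0<\mu\le L$.
\end{assumption}

The average $f$ inherits both properties in Assumption~\ref{ass:2}.
Hence $f-\frac\mu2\|\cdot\|^2$ is convex and, for all $s,y\in\mathbb{R}^p$,
\begin{equation}\label{eq:curv}
\begin{aligned}
\tfrac\mu2\|y-s\|^2&\le f(y)-f(s)-\langle\nabla f(s),y-s\rangle\\
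&\le\tfrac L2\|y-s\|^2 .
\end{aligned}
\end{equation}
The lower bound is the definition of strong convexity.
The upper bound is the descent lemma \cite[Lemma~5.7]{beck}, obtained by integrating $\nabla f$ along the segment from $s$ to $y$.
Throughout, we set
\[
\kappa:=\frac L\mu,\qquad \tau:=\frac1{\sqrt\kappa},\qquad \beta:=\frac{1-\tau}{1+\tau}.
\]

\section{Nesterov Momentum with Quantized Communication}

\subsection{The QANM Algorithm}

We recall the two algorithms of \cite{wu}.

\smallskip\noindent\textbf{Algorithm 1 (QANM).}
All nodes start from the same point $x_i^{[-1]}=x_i^{[0]}$.
For $k=0,1,\dots$, node $v_i$ computes
\begin{subequations}\label{eq:qanm}
\begin{align}
s_i^{[k]}&=x_i^{[k]}+\beta\bigl(x_i^{[k]}-x_i^{[k-1]}\bigr),\label{eq:look}\\
z_i^{[k+1]}&=s_i^{[k]}-\tfrac1L\nabla f_i\bigl(s_i^{[k]}\bigr).
\end{align}
\end{subequations}
It obtains $x_i^{[k+1]}$ by running Algorithm~2 on each coordinate of $z_i^{[k+1]}$.

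\smallskip\noindent\textbf{Algorithm 2 (Finite-Time Quantized Average Consensus, FTQAC).}
Given a scalar $t_i$, node $v_i$ starts with the mass $y_i=2\lfloor t_i/\Delta\rfloor$ and the count $c_i=2$.
The nodes then repeat the following block of $D$ synchronous rounds.
\begin{enumerate}
\item At the start of the block, $v_i$ sets $m_i=\lfloor y_i/c_i\rfloor$ and $M_i=\lceil y_i/c_i\rceil$.
\item In each round, $v_i$ replaces $m_i$ by the minimum, and $M_i$ by the maximum, over itself and its in-neighbors.
It also splits $y_i$ into $c_i$ integers that differ by at most one, keeps a largest piece, and sends each other piece to a random out-neighbor or to itself.
The sum and the number of the pieces it then holds are its new $y_i$ and $c_i$.
\item At the end of the block, if $M_i-m_i\le1$, then $v_i$ stops and returns $m_i\Delta$.
\end{enumerate}

Under Assumption~\ref{ass:1}, FTQAC stops after finitely many rounds with probability one \cite{rikos}.
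This fact, which \cite{wu} also imports, only ensures that the iterates exist.
The estimates below hold for every iterate produced, whatever the random choices.

\subsection{Convergence of Algorithm 1 (QANM)}

We first reduce QANM to a single perturbed recursion.

\begin{proposition}[Agreement and accuracy]\label{prop:agree}
Under Assumption~\ref{ass:1}, for every $k\ge0$ all nodes hold the same points $x^{[k]}$ and $s^{[k]}$, and
\begin{equation}\label{eq:pert}
x^{[k+1]}=s^{[k]}-\tfrac1L\nabla f\bigl(s^{[k]}\bigr)+e^{[k]},
\end{equation}
where $\|e^{[k]}\|\le2\sqrt p\,\Delta$.
\end{proposition}
\noindent\textbf{Proof.} See Appendix~\ref{app:agree}. \hfill$\blacksquare$

\smallskip
We measure progress by
\begin{equation}\label{eq:E}
E^{[k]}:=f\bigl(x^{[k]}\bigr)-f(x^*)+\tfrac L2\bigl\|u^{[k]}\bigr\|^2,
\end{equation}
where
\begin{subequations}
\begin{align}
u^{[k]}&:=x^{[k]}-(1-\tau)x^{[k-1]}-\tau x^*\label{eq:u1}\\
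&\phantom{:}=(1+\tau)s^{[k]}-x^{[k]}-\tau x^*.\label{eq:u2}
\end{align}
\end{subequations}
The second expression follows on multiplying \eqref{eq:look} by $1+\tau$.

\begin{lemma}\label{lem:step}
Under Assumption~\ref{ass:2}, for every $k\ge0$ and any vector $e^{[k]}$ in \eqref{eq:pert},
\begin{equation}\label{eq:step}
\sqrt{E^{[k+1]}}\le\sqrt{(1-\tau)E^{[k]}}+\sqrt L\,\bigl\|e^{[k]}\bigr\|.
\end{equation}
\end{lemma}
\noindent\textbf{Proof.} See Appendix~\ref{app:step}. \hfill$\blacksquare$

\begin{theorem}[Theorem 1 of Wu et al.]\label{thm:main}
Let Assumptions~\ref{ass:1} and~\ref{ass:2} hold, with $\kappa>1$.
At every node $v_i$ and for all $k\ge1$, QANM satisfies
\begin{equation}\label{eq:main}
f\bigl(x_i^{[k+1]}\bigr)-f(x^*)\le2(1-\tau)^{k-1}B_i^{[1]}+\mathcal{P}(\Delta^2),
\end{equation}
where
\begin{align*}
B_i^{[1]}&:=f\bigl(x_i^{[2]}\bigr)-f(x^*)\\
&\qquad+\frac\mu2\Bigl\|x^*-s_i^{[2]}-\frac1\tau\bigl(s_i^{[2]}-x_i^{[2]}\bigr)\Bigr\|^2,\\
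\mathcal{P}(\Delta^2)&:=\frac{8Lp\Delta^2}{\bigl(1-\sqrt{1-\tau}\bigr)^2}.
\end{align*}
\end{theorem}
\noindent\textbf{Proof.} See Appendix~\ref{app:main}. \hfill$\blacksquare$

\begin{remark}[Dependence on the Initial Point]
The constant $B_i^{[1]}$ equals $E^{[2]}$, so it depends on the first two quantized iterations.
Since Lemma~\ref{lem:step} holds from $k=0$, the same proof also gives
\[
f\bigl(x^{[k]}\bigr)-f(x^*)\le2(1-\tau)^kE^{[0]}+\mathcal{P}(\Delta^2),\quad k\ge0,
\]
where $E^{[0]}=f(x^{[0]})-f(x^*)+\frac\mu2\|x^{[0]}-x^*\|^2$.
\end{remark}

\begin{remark}[Comparison with Current Literature]
The proof in \cite{wu} reaches an inequality of the form \eqref{eq:step} for the values at $x^*$ of recursively defined quadratics.
To get there, it proves four lemmas about these quadratics, three of them by induction, and then undoes their shift with a further estimate.
Appendix~\ref{app:step} replaces all of these steps.

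The result of \cite[Proposition~4]{schmidt} applies to \eqref{eq:pert} with gradient errors of norm at most $2L\sqrt p\,\Delta$.
The resulting bound tends to $\kappa\,\mathcal{P}(\Delta^2)$ as $k\to\infty$, so it does not yield Theorem~\ref{thm:main}.

One could also start from the exact case, $E^{[k+1]}\le(1-\tau)E^{[k]}$, and then bound the sensitivity of $\sqrt{E^{[k+1]}}$ to $x^{[k+1]}$.
The concise proof of the exact case in \cite[Theorem~8]{liu} derives a recursion for an auxiliary sequence, expands a square into six terms, applies a three-point identity, and cancels the gradient terms.
Here, \eqref{eq:c1} and \eqref{eq:c2} take the place of that computation, and no sensitivity bound is needed.
Once the model is defined, no gradient or inner product appears in our proof.
\end{remark}

\section{Example: Size of the Quantization Residual}

The following example, which the proof does not use, shows that the residual has the right order.
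Fix $0<\mu<L$ and let $f_i(x)=\frac\mu2\|x\|^2$ for all $i$, so that Assumption~\ref{ass:2} holds.
Put $N=\lceil\kappa\rceil-1$, so that $\kappa/2\le N<\kappa$, and start with every coordinate equal to $-N\Delta$.
The gradient step raises each coordinate by $N\Delta/\kappa<\Delta$, and the quantizer rounds it back.
Hence QANM never moves, and for all $k$,
\[
f\bigl(x^{[k]}\bigr)-f(x^*)=\tfrac\mu2pN^2\Delta^2\ge\tfrac18\kappa Lp\Delta^2 .
\]
On the other hand, $1-\sqrt{1-\tau}\ge\tau/2$ gives $\mathcal{P}(\Delta^2)\le32\kappa Lp\Delta^2$, as noted in \cite{wu}.
Under the stated assumptions, the residual can therefore be improved by at most an absolute factor.

\section{Conclusions and Future Directions}

We proved the convergence theorem of \cite{wu}, with unchanged constants, from a single quadratic model of the objective.
The network enters only through Proposition~\ref{prop:agree}, so the argument covers any averaging protocol that returns a common value with bounded error.
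It would be of interest to find an equally short argument for protocols that achieve only approximate agreement.

\appendices

\section{Proof of Proposition~\ref{prop:agree}}\label{app:agree}

Consider one call of FTQAC.
Every round preserves $\sum_iy_i$ and $\sum_ic_i$ and leaves each $c_i\ge1$.
Hence, at the start of any block,
\[
\rho:=\frac1n\sum_i\Bigl\lfloor\frac{t_i}\Delta\Bigr\rfloor=\frac{\sum_iy_i}{\sum_ic_i}
\]
is a weighted mean of the ratios $y_i/c_i$.
It therefore lies between $m:=\min_i\lfloor y_i/c_i\rfloor$ and $M:=\max_i\lceil y_i/c_i\rceil$.
After the $D$ rounds of the block, every node holds $m$ and $M$.
So the nodes stop together and return the same value $m\Delta$, with $m\le\rho\le m+1$.
Since $0\le\frac1n\sum_it_i-\rho\Delta<\Delta$, this value is within $2\Delta$ of $\frac1n\sum_it_i$.

The nodes also start from a common point, so they share $x^{[k]}$ and $s^{[k]}$ for all $k$.
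By \eqref{eq:qanm}, the mean of the $z_i^{[k+1]}$ is $s^{[k]}-\frac1L\nabla f(s^{[k]})$.
Thus each of the $p$ coordinates of $e^{[k]}$ has absolute value at most $2\Delta$. \hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:step}}\label{app:step}

Translate so that $x^*=0$ and $f(x^*)=0$.
Multiplying $f$, $\mu$, and $L$ by a common positive factor changes neither \eqref{eq:pert} nor the claim, so we may take $L=2$ and $\mu=2\tau^2$.
Drop the superscript $[k]$ from $x,s,u,e$, and put
\[
z:=s-\tfrac12\nabla f(s),\qquad w:=(1-\tau)x .
\]
The quadratic model of $f$ at $s$ is
\begin{align*}
Q(y)&:=f(s)+\langle\nabla f(s),y-s\rangle+\|y-s\|^2\\
&\phantom{:}=Q(z)+\|y-z\|^2,
\end{align*}
and \eqref{eq:curv} gives, for all $y$,
\begin{equation}\label{eq:sand}
0\le f(y)\le Q(y)\le f(y)+(1-\tau^2)\|y-s\|^2 .
\end{equation}

\noindent\textbf{The model at $w$.}
The function $f-\tau^2\|\cdot\|^2$ is convex and vanishes at $0$, so its value at $w$ is at most $1-\tau$ times its value at $x$.
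That is,
\begin{equation}\label{eq:c1}
f(w)\le(1-\tau)\bigl(f(x)-\tau^3\|x\|^2\bigr).
\end{equation}
By \eqref{eq:u2}, we have $s-w=\frac1{1+\tau}\,u+\frac\tau{1+\tau}\,(\tau x)$, so convexity of $\|\cdot\|^2$ gives
\begin{equation}\label{eq:c2}
(1-\tau^2)\|w-s\|^2\le(1-\tau)\bigl(\|u\|^2+\tau^3\|x\|^2\bigr).
\end{equation}
Adding \eqref{eq:c1} and \eqref{eq:c2} and using \eqref{eq:sand}, we obtain
\begin{equation}\label{eq:Qw}
Q(w)\le(1-\tau)E^{[k]} .
\end{equation}

\noindent\textbf{The model at $x^{[k+1]}=z+e$.}
By \eqref{eq:u1}, we have $u^{[k+1]}=z-w+e$.
Since $0\le f\le Q$,
\begin{align*}
E^{[k+1]}&\le Q(z)+\|e\|^2+\|z-w+e\|^2\\
&=\bigl\|\bigl(\sqrt{Q(z)},\,0,\,z-w\bigr)+(0,\,e,\,e)\bigr\|^2,
\end{align*}
where the last norm is that of $\mathbb{R}\times\mathbb{R}^p\times\mathbb{R}^p$.
The two vectors have lengths $\sqrt{Q(w)}$ and $\sqrt2\,\|e\|=\sqrt L\,\|e\|$.
The triangle inequality and \eqref{eq:Qw} now give \eqref{eq:step}. \hfill$\blacksquare$

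\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

By \eqref{eq:u2} and $\mu=L\tau^2$, we have $B_i^{[1]}=E^{[2]}$.
Put $r:=\sqrt{1-\tau}$.
Applying Lemma~\ref{lem:step} at the indices $2,\dots,k$, with the error bound of Proposition~\ref{prop:agree}, and summing the geometric series, we get
\[
\sqrt{E^{[k+1]}}\le r^{k-1}\sqrt{B_i^{[1]}}+\frac{2\sqrt{Lp}\,\Delta}{1-r},\qquad k\ge1 .
\]
Square both sides and use $(a+b)^2\le2a^2+2b^2$.
Since $f(x_i^{[k+1]})-f(x^*)\le E^{[k+1]}$ by \eqref{eq:E}, this proves \eqref{eq:main}. \hfill$\blacksquare$

\end{document}
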